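# Feedback Stabilization Using a Single Threshold Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**—A net that stabilizes a nonlinear system must in general contain discontinuous units. This paper determines how many are needed. For an asymptotically controllable control-affine system with a nonvanishing input vector field, one threshold unit is enough, whatever the dimension. Its output weight can be prescribed in advance and can be arbitrarily small. Thus a smooth feedback plus one arbitrarily weak relay gives global stabilization in the sampling sense, with a Lyapunov function that is the minimum of two smooth functions. Plants that are not affine in the control are covered after integrators are added at their inputs. Inverse problems behave differently. Threshold layers of widths $r_1,\dots,r_L$ solve such a problem exactly when $\prod(r_l+1)$ is at least its genus, which can be $n+1$ in dimension $n$.

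**Index Terms**—Neural nets, nonlinear control systems, relay feedback, control-Lyapunov functions

## I. INTRODUCTION

A system

$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

may be controllable to the origin from every state and yet have no continuous stabilizing feedback [2]. A general stabilizing net must therefore contain some discontinuous units. Sontag [1] showed that nets of threshold units stabilize on compact sets if they have two hidden layers, and that one hidden layer can fail. He treated stabilization as an instance of the inverse problem of finding a section of a projection.

The nets of [1] choose a control on each cell of a fine polyhedral partition. The number of threshold units grows with the complexity of the plant and with the region of operation, and the jumps may be as large as the controls. We ask how much of this discontinuity is necessary when continuous units are also available. The answers for inverse problems and for (1) turn out to be very different.

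### A. Summary of Results on Representability

We find exactly which arrangements of threshold units solve a given section problem. To solve all problems in dimension $n$, one needs $n$ threshold units if they act in parallel, and $\lceil\log_2(n+1)\rceil$ if they act in series. The argument is elementary. It follows Smale's use [17] of the Schwarz genus [18] to count branches in algorithms. The additional point is that $r$ parallel tests are worth only $r+1$ branches, rather than $2^r$.

### B. Summary of Control Results

The main result is that (1) needs just one threshold unit. Fix a vector $v$ such that $G(x)v\neq0$ for $x\ne0$. If (1) is asymptotically controllable, then it is globally stabilized by

$$u=k(x)+v\,\mathcal H(s(x)),\tag{2}$$

where $\mathcal H$ is the Heaviside function and $k,s$ are smooth away from the origin. The vector $v$ may be as small as one likes, and no bracket or genericity condition is imposed. So the obstructions to continuous stabilization can all be removed by an arbitrarily small jump in one input channel. On compact sets, $k$ and $s$ can be computed by sigmoidal nets.

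Continuous stabilizability of (1) corresponds to the existence of a smooth control-Lyapunov function [3]. Without one, the known general results give the following.

- Clarke, Ledyaev, Sontag and Subbotin [4] obtain a discontinuous feedback for sample-and-hold solutions.
- Ancona and Bressan [5] patch together a locally finite family of constant controls.
- Rifford [6] constructs semiconcave Lyapunov functions and feedbacks that are continuous on an open dense set.
- Prieur [7] and Goebel, Prieur and Teel [8] obtain robust hybrid feedbacks, in general with infinitely many modes.

None of these bounds the number of switching elements, and none makes the jumps small. Finite families of Lyapunov functions, combined by a minimum, are used as sufficient conditions in [9], [10]. Theorem 1 below is a converse in which two functions suffice and the two feedbacks differ by a prescribed constant. It can also be read as a nonlinear analogue, for asymptotic controllability, of Heymann's reduction to a single input [12]. Compare also [13].

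The proof borrows the chaining of neighborhoods along trajectories from [5], and the blending of controllers by densities from Rantzer [14]. To these we add an oscillation, on the length scale of the blend, through which a weak relay can move the state in every input direction. The results are existence theorems. We do not bound the number of continuous units or the derivatives of $k$.

## II. DEFINITIONS AND RESULTS

Proofs are given in Section III for section problems and in Section IV for feedback. The two sections can be read independently, except for the last example.

### A. Feedforward Nets

Let $\mathcal H(t)=1$ for $t>0$ and $\mathcal H(t)=0$ otherwise. It acts on vectors coordinatewise. Fix a smooth nonpolynomial function $\sigma$, such as $\tanh$. A *$\sigma$-net* is a finite sum $\sum w_i\sigma(a_i\cdot x+\tau_i)$, with scalar or vector weights $w_i$. Such sums include the constants, and they approximate every $C^1$ map in the $C^1$ norm on compact sets [16, Theorem 4.1].

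**Definition 2.1:** A map $\phi:\mathbb R^n\to\mathbb R^m$ has *threshold profile* $(r_1,\dots,r_L)$ if

$$\phi(x)=\Phi(x,b_1,\dots,b_L),\qquad b_l=\mathcal H\big(s_l(x,b_1,\dots,b_{l-1})\big)\in\{0,1\}^{r_l},$$

where $\Phi$ and the $s_l$ are continuous.

This covers every feedforward net with arbitrary continuous units and $L$ layers of threshold units of the indicated widths.

### B. Results for Sections

As in property (SEC) of [1], a *section problem* consists of an open set $\mathcal U\subseteq\mathbb R^n\times\mathbb R^m$ and a compact set $C$ contained in its projection on $\mathbb R^n$. A *section* over a set is a map $\phi$ with $(x,\phi(x))\in\mathcal U$ on that set. The *genus* $\gamma$ is the least number of relatively open sets that cover $C$ and each carry a continuous section.

**Proposition 2.2:** There is a section over $C$ with threshold profile $(r_1,\dots,r_L)$ if and only if $\gamma\le\prod_l(r_l+1)$. In that case $\Phi$ and the $s_l$ can be taken to be $\sigma$-nets. One always has $\gamma\le n+1$, and for any cube $C$ there is a problem with $m=1$ and $\gamma=n+1$.

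### C. Systems and Sampling

We assume that $f$ and $G$ are $C^\infty$, and write $X=\mathbb R^n\setminus\{0\}$. For a vector field $F$ and a function $h$, we write $Fh=\nabla h\cdot F$.

**Definition 2.3:** Let $U\subseteq\mathbb R^m$ be convex. System (1) is *asymptotically controllable with controls in $U$* if the following hold.

- From every state, some measurable locally bounded $U$-valued control gives $x(t)\to0$.
- For some $r_0,M>0$ and all $|x(0)|\le r_0$, these controls can be chosen with $|u|\le M$ and in such a way that $\sup_t|x(t)|\to0$ as $x(0)\to0$.

When $U$ is not mentioned, it is $\mathbb R^m$.

We use sample-and-hold solutions, as in [1], [4]. A *$\delta$-schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity with $t_{l+1}-t_l\le\delta$. Under a feedback $K$, the control on $[t_l,t_{l+1})$ is $K(x(t_l))$.

Call $v\in\mathbb R^m$ *admissible* if $G(x)v\ne0$ at every $x\in X$ where $G(x)\neq0$. Every nonzero $v$ is admissible if $m=1$ or if $G$ has full column rank. If the $i$th column of $G$ has no zero in $X$, then every nonzero multiple of the $i$th unit vector is admissible.

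We say that (1) is *linearly stabilizable* if $f(0)=0$ and there is a matrix $L$ for which $Df(0)+G(0)L$ is Hurwitz.

### D. Results for Feedback

**Theorem 1:** Let (1) be asymptotically controllable with controls in $U$. Let $v$ be admissible and $\varepsilon>0$. Then there exist

- a smooth map $k:X\to\mathbb R^m$, bounded on bounded sets, with $\operatorname{dist}(k(x),U)\le\varepsilon$, and
- smooth functions $V_0,V_1:X\to(0,\infty)$, each tending to $0$ at the origin and to $\infty$ at infinity,

such that, for $i=0,1$,

$$\nabla V_i\cdot\big(f+G(k+iv)\big)\le-V_i\qquad\text{wherever }V_i\le3V_{1-i}.\tag{3}$$

If $U=\mathbb R^m$ and (1) is linearly stabilizable, one can also have $k(x)=Lx$ and $V_0<V_1$ near the origin.

Extend $k,V_0,V_1$ by zero at the origin, and put $V=\min(V_0,V_1)$.

**Theorem 2:** For any $0<a<b$ there is a $\delta>0$ with the following property. For every $\delta$-schedule, every solution with $V(x(0))\le b$ exists for all $t\ge0$ and satisfies

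$$V(x(t))\le\max\{3e^{-t/4}V(x(0)),\,a\}\tag{4}$$

under either of these controllers.

1. The feedback $K=k+v\,\mathcal H(V_0-V_1)$.
2. The control $k(y_l)+i_lv$ on $[t_l,t_{l+1})$, where $i_{-1}\in\{0,1\}$ is arbitrary and
$$i_l=\mathcal H\big(2^{2i_{l-1}-1}V_0(y_l)-V_1(y_l)\big).$$
Here $y_l$ is any measurement with $|y_l-x(t_l)|\le\delta$, and any disturbance bounded by $\delta$ may be added to (1).

Part 1 is global stabilization in the sense of [4]. In part 2 the threshold unit has a self-connection, which gives it hysteresis. Robustness of this kind is impossible for memoryless feedback unless a smooth control-Lyapunov function exists [11].

**Theorem 3:** Let (1) be asymptotically controllable and let $v$ be admissible. For every compact set $C$ and every neighborhood $B$ of the origin, there are $\sigma$-nets $N,S$ and a $\delta>0$ with the following property. Under

$$K(x)=N(x)+v\,\mathcal H(S(x))\tag{5}$$

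and every $\delta$-schedule, all solutions starting in $C$ lie in $B$ from some fixed time on. If (1) is linearly stabilizable, one can arrange that the origin is exponentially stable and attracts $C$.

The net (5) has a first hidden layer of $\sigma$-units and a second hidden layer consisting of one threshold unit.

**Corollary 2.4:**

(a) Let (1) be any asymptotically controllable system. Adjoin a scalar state with $\dot\xi=w$. Then Theorems 1–3 apply, with the relay acting only on $w$.

(b) Let $\dot x=f(x,u)$ be smooth, with $f(0,0)=0$ and with stabilizable linearization. Suppose that every state can be driven asymptotically to zero. Then every compact set is stabilized for $\dot x=f(x,\xi)$, $\dot\xi=w$ by a net $w=K(x,\xi)$ of the form (5), with any prescribed $v\neq0$.

The hypotheses of (b) are those of the continuous-time result in [1], for smooth plants. The last result shows that the architecture and the assumptions cannot be relaxed.

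**Proposition 2.5:** In each case below there is an asymptotically controllable smooth system, exponentially stable at the origin for $u=0$, such that every feedback of the stated form has a closed-loop equilibrium in a fixed compact subset of $X$.

(a) For each $r\ge0$, a system (1) with $n=3$, $m=1$. The feedbacks are $k+\sum_{i=1}^r v_i\mathcal H(\ell_i)$, with $k$ continuous and the $\ell_i$ affine.

(b) A system (1) with $n=3$, $m=2$. The feedbacks are $k+v\mathcal H(s)$, with $k$ continuous and $v,s$ arbitrary.

(c) For each $n$, a single-input system $\dot x=f(x,u)$, and also a discrete-time system. The feedbacks are those with a threshold profile satisfying $\prod(r_l+1)\le n$.

By (a), the threshold unit cannot be omitted, and no bounded number of threshold units in the first hidden layer can replace it. By (b), admissibility is needed. By (c), the result does not extend to static feedback for non-affine or discrete-time plants.

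## III. SECTIONS

*Proof of Proposition 2.2:* Suppose that $\phi$ is a section with the given profile. For $w=(w_1,\dots,w_L)$, let $C_w$ be the set of $x\in C$ at which $b_l$ has exactly $w_l$ ones for each $l$. There are $\prod(r_l+1)$ such sets.

The pattern $b=(b_1,\dots,b_L)$ is locally constant on $C_w$. Indeed, a unit of the first layer that is active at $x$ is active near $x$. Since the number of active units is fixed on $C_w$, the vector $b_1$ is locally constant there. The same argument then applies to $b_2$, and so on.

Let $C_{w,\beta}$ be the part of $C_w$ where $b=\beta$. The sets

$$\{x\in C:\ \operatorname{dist}(x,C_{w,\beta})<\operatorname{dist}(x,C_w\setminus C_{w,\beta}),\ \ (x,\Phi(x,\beta))\in\mathcal U\}$$

are relatively open, are disjoint for fixed $w$, and contain the respective $C_{w,\beta}$. Their union over $\beta$ carries a continuous section. Hence $\gamma\le\prod(r_l+1)$.

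Conversely, assume this inequality. Assign the $\gamma$ open sets to distinct leaves of a tree whose nodes at depth $l-1$ have children numbered $0,\dots,r_l$. Take a subordinate partition of unity on $C$, with zero at the unused leaves. For each node $\nu$, let $\rho_\nu$ be the sum of these functions over the leaves below $\nu$. Put $\tau_0=1$ and $\tau_l=\tau_{l-1}/(3r_l+1)$.

Suppose that the first $l-1$ layers have selected a node $\nu$ with $\rho_\nu(x)\ge\tau_{l-1}$. Layer $l$ tests the signs of $\rho_{\nu i}(x)-2\tau_l$ for $i=1,\dots,r_l$. It selects the first child that fires, or child $0$ if none does. Even if the tested quantities have errors less than $\tau_l$, the selected child has $\rho\ge\tau_l$. At the leaf, output the corresponding section, extended continuously from the compact support of that leaf's function.

The tests and the output are continuous in $x$ for each bit pattern, and they tolerate small uniform errors. They can therefore be replaced by $\sigma$-nets.

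To see that $\gamma\le n+1$, triangulate $\mathbb R^n$ finely. In the barycentric subdivision, each open star meeting $C$ carries a constant section, and the stars of the barycenters of simplices of a given dimension are disjoint.

For equality, cover a cube $C$ by finitely many open balls $B_j$, none meeting two opposite faces, and let

$$\mathcal U=\bigcup_j B_j\times(j-\tfrac13,\,j+\tfrac13).$$

If the $\phi_i$ are continuous sections on $\gamma$ open sets covering $C$, then the sets $\{|\phi_i-j|<\frac13\}\subseteq B_j$ cover $C$ with multiplicity at most $\gamma$. Lebesgue's covering theorem [19] says that a finite open cover of a cube with no member meeting two opposite faces has multiplicity at least $n+1$. ∎

## IV. STABILIZATION

A *trajectory* of a family $\mathcal F$ of smooth vector fields on $X$ is a finite concatenation of forward integral arcs, lying in $X$. We say that $\mathcal F$ *steers to zero* if there is a function $R:X\to(0,\infty]$, with $R(x)\to0$ as $x\to0$, such that trajectories starting at $x$ and staying in $\{|y|\le R(x)\}$ come arbitrarily close to the origin.

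The main step is to construct $k$ so that the two fields $f+Gk$ and $f+G(k+v)$ steer to zero. The following lemma is used twice: first to construct $k$, and then to construct $V_0,V_1$.

### A. Functions Adapted to Trajectories

**Lemma 4.1:** Let $\mathcal F$ steer to zero. Then there are fields $F_j\in\mathcal F$ and smooth functions $h_j,b_j\ge0$, whose supports are compact and locally finite in $X$, such that $h=\max_jh_j$ is positive and

$$F_jh_j\ge2h_j-b_j,\qquad\sum_jb_j\le h/3.\tag{6}$$

Moreover, $h\to\infty$ at the origin and $\sum h_j\to0$ at infinity.

If $\mathcal F=\{F^0,F^1\}$, one can also arrange that, for $i=0,1$, the sum $Z_i$ of the $h_j$ assigned to $F^i$ is positive and tends to $\infty$ at the origin.

*Proof:* First consider one arc $x(t)$, $0\le t\le T$, of a field $F$, lying in an open set $O\subseteq X$. Let $\varphi_t$ be the flow of a compactly supported field that equals $F$ near the arc. Choose $T'$ slightly larger than $T$. Let $\kappa(t)=e^{-2t}\kappa_0(t)$, where $\kappa_0$ is smooth and nonincreasing, equals $1$ on $[0,T]$, and vanishes at $T'$.

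Let $\beta\ge0$ be a smooth bump, positive at $x(T)$, and set

$$\eta(y)=\int_0^{T'}\kappa(t)\,\beta(\varphi_t(y))\,dt.$$

If the support of $\beta$ is small enough, then $\eta$ has compact support in the part of $O$ where the two fields agree. Also $\eta(x(0))>0$. Since $-\kappa'\ge2\kappa$, integration by parts gives $F\eta\ge2\eta-\beta$.

For a trajectory with several arcs, construct such pairs $(\eta,\beta)$ backward from the last arc. Take each nonterminal $\beta$ to be supported where the $\eta$ of the following arc is positive.

Now let $A_p=\{2^p\le|x|\le2^{p+1}\}$, $p\in\mathbb Z$. From each $x\in A_p$ follow a trajectory as in the definition of steering, and stop it when it first reaches norm $3\cdot2^{p-2}$. Apply the construction with

$$O=\{y:\ 2^{p-1}<|y|<2R'\},$$

where $R'$ is the largest norm on that trajectory. Take the terminal $\beta$ to be supported in $A_{p-1}$.

By compactness, finitely many of these trajectories give first functions $\eta$ whose positivity sets cover $A_p$. Call the resulting finite collection of pairs *group $p$*, and let $h^{(p)}$ be the maximum of its functions $\eta$. The supports of group $p$ shrink to the origin as $p\to-\infty$ and leave every bounded set as $p\to+\infty$. So all the supports together are locally finite.

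Fix numbers $\tau_p>0$ with sum $1/6$. Multiplying a pair by a positive constant preserves its inequality. Rescale the pairs backward along each trajectory so that the nonterminal $\beta$'s of group $p$ have sum at most $\tau_ph^{(p)}$.

Next multiply each whole group by a constant, so that the terminal $\beta$'s of group $p$ have sum at most $\tau_ph^{(p-1)}$. This is possible because $h^{(p-1)}>0$ on $A_{p-1}$. It only requires the constant for group $p$ to be small compared with that for group $p-1$. Working upward and downward from $p=0$, we can therefore also ensure that

- for $p>0$, the functions $\eta$ of group $p$ have sum at most $2^{-p}$;
- for $p<0$, $h^{(p)}\ge|p|$ on $A_p$.

List all the pairs as $(h_j,b_j)$. Then (6) and the two limits follow.

For the last assertion, use two trajectories from each $x$, beginning with a very short arc of $F^0$ and of $F^1$ respectively. Cover $A_p$ separately with each kind, and impose the lower bound $|p|$ on each kind. ∎

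### B. A Model System

Define $\psi:\mathbb R^n\to\mathbb R^m$ by

$$\psi_i(y)=\sum_{l=1}^n2^{-l}\sin(i\,y_l),\qquad i=1,\dots,m.$$

We consider oscillations of the form

$$d(y)=\eta\,\big[\alpha\,\psi(\omega y+\theta)+(1-\alpha)\,\psi(2\omega y+2\theta)\big],\tag{7}$$

where now $\eta>0$ is a number, $\alpha\in[0,1]$, $\omega\in[\frac12,1]$ and $\theta\in\mathbb R^n$. Fix $c_*\ge\sup|\psi|$, depending only on $n$ and $m$, such that $|\operatorname{tr}(A\,Dd)|\le c_*\eta\|A\|$ for all such $d$ and all $n\times m$ matrices $A$.

**Lemma 4.2:** Let $f_*\in\mathbb R^n$, and let $G_*$ be a constant matrix with either $G_*=0$ or $G_*v\ne0$. For $j$ in a finite nonempty set $J$, let $a_j\in\mathbb R^n$, $u_j\in\mathbb R^m$ and $c_j\in\mathbb R$. Assume that for some $\mu>0$,

$$a_j\cdot(f_*+G_*u_j)\ge\mu\quad(j\in J),\qquad c_*\eta\|G_*\|\big(1+\max_j|a_j|\big)\le\mu/2.$$

Put

$$\rho(y)=\sum_je^{c_j+a_j\cdot y},\qquad w(y)=\frac1{\rho(y)}\sum_je^{c_j+a_j\cdot y}u_j+d(y),\qquad\Psi=f_*+G_*w.$$

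Then $\max_j(c_j+a_j\cdot y)$ is unbounded above on the set reachable from $0$ by forward arcs of $\Psi$ and $\Psi+G_*v$.

*Proof:* If $G_*=0$, follow $\Psi=f_*$. Otherwise put $g=G_*v\ne0$, and let $E$ be the range of $G_*$. At time $t$, every trajectory from $0$ lies in the slice $tf_*+E$.

*Step 1: The reachable set contains a relatively open subset of some slice.*

Write $y=tf_*+z$. On $\mathbb R\times E$ the two fields become

$$Y=\partial_t+G_*w(tf_*+z)\qquad\text{and}\qquad Y+g.$$

Their Lie algebra contains $Y$, the constant field $g$, and hence the fields $G_*\partial_g^qw$ for $q\ge1$. We claim that the values of these last fields at the origin span $E$.

Otherwise some nonzero $\xi\in E$ is orthogonal to all of them. Then $e=G_*^{\mathsf T}\xi\ne0$, and the analytic function $\tau\mapsto e\cdot w(\tau g)$ is constant. The first term of $w(\tau g)$ has a limit as $\tau\to+\infty$. So the finite trigonometric sum $e\cdot d(\tau g)$ has a limit too, and is therefore constant.

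Let $i$ be the largest index with $e_i\ne0$. The highest frequency occurring in $e\cdot\psi(\omega\tau g+\theta)$ is $i\omega\max_l|g_l|>0$. Its amplitude is

$$|e_i|\cdot\Big|\sum2^{-l}z_l\Big|,$$

where $|z_l|=1$ and the sum runs over the $l$ for which $|g_l|$ is maximal. This is nonzero, because the first term of the sum outweighs all the others. The same holds for the second term of (7), whose highest frequency is twice as large. So $e\cdot d(\tau g)$ has a nonzero coefficient at a positive frequency, whether $\alpha=1$ or $\alpha<1$. This contradiction proves the claim.

Krener's theorem [15] states that if the Lie algebra of a family of smooth fields spans the tangent space at a point, then the set reachable from that point by forward arcs has nonempty interior. Applying it on $\mathbb R\times E$, we obtain a nonempty, bounded, relatively open set $D_0\subset t_0f_*+E$ of reachable points.

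*Step 2: The weighted volume of this set grows exponentially.*

Direct differentiation gives

$$\operatorname{div}(\rho\Psi)=\sum_je^{c_j+a_j\cdot y}\,a_j\cdot(f_*+G_*u_j+G_*d)+\rho\operatorname{tr}(G_*Dd)\ \ge\ \tfrac12\mu\rho.$$

The field $\Psi$ is bounded and smooth, so it is complete. Let $D_s$ be the image of $D_0$ under its flow after time $s$. This set is reachable and lies in $(t_0+s)f_*+E$.

The range of $D\Psi$ lies in $E$, so the trace of $D\Psi|_E$ equals $\operatorname{div}\Psi$. Liouville's formula, applied to Lebesgue measure on the slices, gives

$$\frac d{ds}\int_{D_s}\rho=\int_{D_s}\operatorname{div}(\rho\Psi)\ge\frac\mu2\int_{D_s}\rho.$$

The diameter of $D_s$ grows at most linearly in $s$, so its measure grows at most polynomially. Hence $\sup_{D_s}\rho\to\infty$, which proves the lemma. ∎

### C. Construction of the Feedback

Assume the hypotheses of Theorem 1. Let $\mathcal F$ consist of the fields $f+Gu$, where $u:\mathbb R^n\to U$ is smooth and $|u(x)|\le M$ for $|x|\le r_0/2$.

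This family steers to zero. Indeed, on finite time intervals, measurable controls can be approximated in $L^1$ by piecewise constant ones with the same constraints. Before a trajectory first reaches $\{|x|\le r_0\}$, each constant value can be replaced by a feedback that agrees with it outside that ball and satisfies the required bound. From then on the bound $M$ is available.

Apply Lemma 4.1, and write $F_j=f+Gu_j$. The properties we shall use are that the $h_j\ge0$ are smooth and locally finite, that $h$ is positive with limits $\infty$ at the origin and $0$ at infinity, and that

$$F_jh_j(x)\ge h(x)\qquad\text{whenever }h_j(x)=h(x).\tag{8}$$

The last follows from (6).

Choose a smooth positive function $\eta$ on $X$ with

$$c_*\eta\le\varepsilon,\qquad c_*\eta\,\|G\|\big(1+\max_j|\nabla h_j|\big)\le h/2.$$

Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{q\in\mathbb Z}\chi(t+q)=1$. For a smooth positive function $\lambda$ on $X$, which will be the local length scale, define

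$$k_\lambda(x)=\frac{\sum_jh_j(x)\,e^{h_j(x)/\lambda(x)}\,u_j(x)}{\sum_jh_j(x)\,e^{h_j(x)/\lambda(x)}}+\eta(x)\sum_{q\in\mathbb Z}\chi\big(q+\log_2\lambda(x)\big)\,\psi(2^qx).\tag{9}$$

This map is smooth on $X$, is bounded on bounded sets, and takes values within $\varepsilon$ of $U$. Put $F_\lambda^i=f+G(k_\lambda+iv)$.

Call $x$ an *ascent point* if some trajectory of $\{F^0_\lambda,F^1_\lambda\}$ starts at $x$, stays in $\{h>h(x)/2\}$, and ends in $\{h>h(x)\}$.

**Lemma 4.3:** Let $C\subset X$ be compact, and let $C'\subset X$ be a compact neighborhood of $C$. There is a $\delta>0$ such that, if $\lambda+|\nabla\lambda|\le\delta$ on $C'$, then every point of $C$ is an ascent point.

*Proof:* Otherwise there are functions $\lambda_\nu$ with $\lambda_\nu+|\nabla\lambda_\nu|\to0$ uniformly on $C'$, and points $x_\nu\in C$ that are not ascent points for $\lambda_\nu$. We pass to subsequences freely. Assume $x_\nu\to x_*$, put $r_\nu=\lambda_\nu(x_\nu)$, and rescale by

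$$x=x_\nu+r_\nu y,\qquad t=r_\nu\tau.$$

All the limits below are uniform for bounded $y$. The bound on $\nabla\lambda_\nu$ gives $\lambda_\nu(x)/r_\nu\to1$.

Only finitely many $h_j$ are not identically zero near $x_*$. For these, assume that

$$\big(h_j(x_\nu)-h(x_\nu)\big)/r_\nu\to c_j\in[-\infty,0].$$

Let $J$ be the set of $j$ with $c_j$ finite. Then $\max_Jc_j=0$, and $h_j(x_*)=h(x_*)$ for $j\in J$. With $a_j=\nabla h_j(x_*)$, we have

$$\frac{h_j(x)-h(x_\nu)}{r_\nu}\to c_j+a_j\cdot y,\qquad\frac{h(x)-h(x_\nu)}{r_\nu}\to\max_{j\in J}\,(c_j+a_j\cdot y).\tag{10}$$

The first limit is $-\infty$ when $j\notin J$. Multiply the numerator and denominator in (9) by $e^{-h(x_\nu)/\lambda_\nu(x)}$. By (10), the first term of (9) converges to the first term of $w$ in Lemma 4.2, with $u_j=u_j(x_*)$.

Choose integers $q_\nu$ with $2^{q_\nu}r_\nu\in(\frac12,1]$. Assume that $2^{q_\nu}r_\nu\to\omega$ and that $2^{q_\nu}x_\nu\to\theta$ modulo $2\pi$. In the second term of (9), only $q=q_\nu$ and $q=q_\nu+1$ contribute to the limit. That limit is (7), with $\eta=\eta(x_*)$ and $\alpha=\chi(\log_2\omega)$.

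The rescaled fields therefore converge to $\Psi$ and $\Psi+G_*v$, where $f_*=f(x_*)$ and $G_*=G(x_*)$. The hypotheses of Lemma 4.2 hold with $\mu=h(x_*)$, by (8), the choice of $\eta$, and the admissibility of $v$. So some trajectory of the limiting pair, starting at $0$, ends at a point with $\max_J(c_j+a_j\cdot y)>1$.

Use the same switching times for the rescaled fields. The limiting fields are Lipschitz, so by Gronwall's inequality the trajectories converge uniformly. For large $\nu$, (10) shows that the endpoint has $h>h(x_\nu)$. Along the whole trajectory $h$ tends to $h(x_*)$, so it exceeds $h(x_\nu)/2$. Thus $x_\nu$ is an ascent point, a contradiction. ∎

*Proof of Theorem 1:* Apply Lemma 4.3 to each shell $A_p$, using a locally finite family of neighborhoods. A sum of bumps with sufficiently small positive coefficients gives one function $\lambda$ that satisfies all the resulting bounds. Put $k=k_\lambda$ and $F^i=F^i_\lambda$. Every point of $X$ is now an ascent point.

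We claim that $\{F^0,F^1\}$ steers to zero. Fix $x$. Let $m_*$ be the supremum of $h$ over the endpoints of trajectories from $x$ that stay in $\{h>h(x)/2\}$.

Suppose that $m_*<\infty$. The set $\{h(x)\le h\le m_*\}$ is compact in $X$, so these endpoints have a limit point $z$ with $h(z)=m_*$. An ascent trajectory from $z$ stays in $\{h>m_*/2\}$ and ends in $\{h>m_*\}$. The same is true for nearby initial points, which contradicts the definition of $m_*$.

So $m_*=\infty$, and these trajectories come arbitrarily close to the origin. The sets $\{h>h(x)/2\}$ shrink to the origin as $x\to0$. This proves the claim.

Now apply Lemma 4.1 again, to $\{F^0,F^1\}$. Summing (6) over the functions assigned to $F^i$ gives

$$F^iZ_i\ge2Z_i-\tfrac13\max(Z_0,Z_1).\tag{11}$$

Put $V_i=1/Z_i$. These functions are smooth and positive and have the required limits. Where $V_i\le3V_{1-i}$ we have $\max(Z_0,Z_1)\le3Z_i$, so $F^iZ_i\ge Z_i$. This is (3).

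It remains to treat the linearly stabilizable case. Let $F_L(x)=f(x)+G(x)Lx$. Choose a positive definite quadratic form $Q$ and $c>0$ with $F_LQ\le-cQ$ on $\{Q\le3\}$. Given any continuous function $Z$ on $X$, there is a smooth $\phi\ge0$ on $X$ such that

$$F_L\phi\ge2\phi,\qquad\phi=0\ \text{ on }\{Q\ge2\},\qquad\phi>Z\ \text{ on }\{0<Q\le1\}.\tag{12}$$

Indeed, take $\phi=Q^{-2/c}\Lambda(Q)$, where $\Lambda$ is smooth and nonincreasing, vanishes on $[2,\infty)$, and is large enough on $(0,1]$.

Before forming (9), make three changes.

- Adjoin such a $\phi$, with $Z=h$, to the family $\{h_j\}$, and assign it the feedback $Lx$.
- Multiply the old $h_j$ by a cutoff equal to $0$ on $\{Q\le\frac14\}$ and to $1$ on $\{Q\ge\frac12\}$.
- Choose $\eta$ as before for the new family, except that it vanishes exactly on $\{Q\le\frac18\}$.

Property (8) and the properties listed before it are preserved. In Lemma 4.3, if $\eta(x_*)=0$, then $J$ has one element and $\Psi$ is constant with $a_j\cdot\Psi>0$. The conclusion of Lemma 4.2 is then immediate. So the proof goes through, and $k=Lx$ on $\{0<Q\le\frac18\}$.

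Finally, use (12) once more, with $24Q$ in place of $Q$ and with $Z=Z_1$, and add the resulting function to $Z_0$. Since $F^0=F_L$ on its support, (11) is preserved. Now $Z_0>Z_1$ near the origin. ∎

### D. Sampling and Nets

**Lemma 4.4:** Let $W_0,W_1\ge0$ be continuous and proper on $\mathbb R^n$, smooth on $X$, and zero at the origin. Put $W=\min(W_0,W_1)$. Let $N$ be continuous on $X$ and bounded on bounded sets. Let $0<a<b$, and suppose that

$$\nabla W_i\cdot\big(f+G(N+iv)\big)\le-W_i/2\qquad\text{where }\tfrac a4\le W\le4b\ \text{ and }\ W_i\le\tfrac52W.$$

Then, for small $\delta$, estimate (4) holds for $W$ under either of the following controllers.

1. The control $N(x(t_l))+i_lv$, where $i_l\in\{0,1\}$ minimizes $W_i(x(t_l))$ whenever $\frac a3\le W(x(t_l))\le3b$.
2. The controller of Theorem 2, part 2, with $N,W_i$ in place of $k,V_i$.

*Proof:* On $[t_l,t_{l+1})$ define $w(t)=W(x(t))$ in case 1, and $w(t)=W_{i_l}(x(t))$ in case 2. In case 2 the switching rule ensures that $W_{i_l}(y_l)\le2W(y_l)$. It also ensures that a switch at least halves the active function at $y_l$.

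Suppose that $W(x(t_l))\le3b$. Controls and velocities are bounded near $\{W\le4b\}$. So for small $\delta$ the solution exists throughout the step and stays within $O(\delta)$ of $x(t_l)$ and $y_l$. Uniform continuity gives the following, for $\delta$ small independently of $l$.

- If $W(x(t_l))<a/3$, then $w\le a$ throughout the step.
- If $W(x(t_l))\ge a/3$, the step stays in the region of the hypothesis for $i=i_l$, and $\frac d{dt}W_{i_l}\le-W_{i_l}/4$. Hence $w(t)\le e^{-(t-t_l)/4}w(t_l)$. Moreover, $w$ has no upward jump at $t_l$ if $l\geq1$, and $w(0)\le3W(x(0))$ if $l=0$.

By induction, $W(x(t))\le w(t)\le\max\{3e^{-t/4}W(x(0)),a\}\le3b$. ∎

Theorem 2 follows by taking $W_i=V_i$ and $N=k$.

*Proof of Theorem 3:* Choose $b>\max_CV$, and choose $a<b$ with $\{V\le2a\}\subseteq B$. Let $\zeta$ be smooth, compactly supported in $X$, and equal to $1$ on $\{a/8\le V\le8b\}$. Choose $\sigma$-nets $N$ and $S$ that are $C^1$-close to $k$ and $V_0-V_1$ on the support of $\zeta$. Put

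$$W_0=V_0,\qquad W_1=V_1+\zeta\,(V_0-V_1-S).$$

If the approximations are good enough, (3) implies the hypothesis of Lemma 4.4. Also $W\le b$ on $C$, and $\{W\le a\}\subseteq B$. On $\{a/4\le W\le4b\}$ we have $S=W_0-W_1$, so $\mathcal H(S)$ is a minimizing index there. Lemma 4.4 gives the first assertion.

In the linearly stabilizable case, first fix a small closed ellipsoid $E$, a sublevel set of $Q$, on which $k=Lx$, $F_LQ\le-cQ$, and $V_0<V_1$ except at the origin. Shrink $B$ so that it lies in $E$.

Modify $V_0-V_1$ near the origin, away from the support of $\zeta$, so that it becomes smooth on $\mathbb R^n$ and negative on $E$. Take the $C^1$ approximations on a large ball, and adjust $N$ by a constant so that $N(0)=0$. For good approximations, $S<0$ and $(f+GN)Q\le-cQ/2$ on $E$.

During a step that starts in $E$, we have $|x(t)-x(t_l)|=O(\delta)\,|x(t_l)|$. So for small $\delta$, $\frac d{dt}Q\le-cQ/4$ on such steps. This gives exponential stability, and every solution from $C$ eventually enters $E$. ∎

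*Proof of Corollary 2.4:* In (a), the extended system is asymptotically controllable, using $w=-\xi$. Any nonzero vector in the direction of $w$ is admissible.

In (b), the extended system is control-affine with a constant input matrix of full column rank. Its linearization is stabilizable by the Hautus test, so a linear feedback stabilizes it locally.

Given $(x,\xi)$, take a control that brings $x$ very near $0$ in finite time. Approximate it in $L^1$, with a uniform bound, by a smooth function that starts at $\xi$ and ends at $0$. The derivative of this function steers $(x,\xi)$ into the region of local stability. So the extended system is asymptotically controllable, and Theorem 3 applies. ∎

### E. What Cannot Be Improved

*Proof of Proposition 2.5:* For (a) and (b), write $x=(z,p)\in\mathbb R\times\mathbb R^2$. Let $\beta\ge0$ be smooth, with $\beta(z)=0$ for $|z|\le1$ and $\beta(z)=1$ for $|z|\ge2$. Consider

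$$\dot z=(2|p|^2-1)z+(1-z^2)\,\bar u,\qquad\dot p=-\big[\beta(z)+(|p|^2-1)^2\big]p,$$

where $\bar u=u\in\mathbb R$ in (a), and $\bar u=p\cdot u$ with $u\in\mathbb R^2$ in (b).

For $u=0$ the origin is exponentially stable, and every state with $|p|<1$ converges to it. If $|p|\ge1$ and $z\ne0$, then $|z|$ grows exponentially for as long as $|p|\ge1$, so $|p|$ eventually falls below $1$. If $|p|\ge1$ and $z=0$, a short pulse makes $z\ne0$. Both systems are therefore asymptotically controllable.

For $|p|=1$, consider the segment $I_p=[-1,1]\times\{p\}$. On it $\dot p=0$, and $\dot z=\pm1$ at $z=\pm1$ whatever the control. So any feedback for which $\bar u$ is continuous on $I_p$ has an equilibrium there. Choosing $p$ orthogonal to $v$ proves (b).

For (a), replace the coordinate $z$ by $p_1p_2+\theta z$, where $\theta>0$. The segment $I_p$ is then within $\theta$ of the point $(p_1p_2,p)$. Every plane meets the curve $\{(p_1p_2,p):|p|=1\}$ in finitely many points.

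It follows that, for small $\theta$, no $r$ planes meet all the segments. Otherwise, letting $\theta\to0$ and passing to a subsequence would give at most $r$ planes covering the curve. So any feedback of the form in (a) is continuous on some $I_p$.

For (c), take a problem $(\mathcal U,C)$ of genus $n+1$ from Proposition 2.2, with $C$ a cube not containing the origin. Let $\alpha(x,u)$ be smooth, with values in $[0,\frac12]$, and positive exactly on the open set

$$\mathcal U\cup\big((\mathbb R^n\setminus C)\times\mathbb R\big).$$

Consider the systems $\dot x=-\alpha(x,u)x$ and $x^+=(1-\alpha(x,u))x$. On any closed ball, finitely many control values suffice to keep $\alpha$ above a positive constant. So both systems are asymptotically controllable, and both are exponentially stable at the origin for $u=0$.

A feedback with no equilibrium in $C$ is a section over $C$. By Proposition 2.2, its profile satisfies $\prod(r_l+1)\ge n+1$. ∎

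## REFERENCES

[1] E. D. Sontag, "Feedback stabilization using two-hidden-layer nets," *IEEE Trans. Neural Networks*, vol. 3, pp. 981–990, 1992.

[2] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Boston: Birkhäuser, 1983, pp. 181–191.

[3] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, pp. 1163–1173, 1983.

[4] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automat. Contr.*, vol. 42, pp. 1394–1407, 1997.

[5] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, pp. 445–471, 1999.

[6] L. Rifford, "Semiconcave control-Lyapunov functions and stabilizing feedbacks," *SIAM J. Control Optim.*, vol. 41, pp. 659–681, 2002.

[7] C. Prieur, "Asymptotic controllability and robust asymptotic stabilizability," *SIAM J. Control Optim.*, vol. 43, pp. 1888–1912, 2005.

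[8] R. Goebel, C. Prieur, and A. R. Teel, "Smooth patchy control Lyapunov functions," *Automatica*, vol. 45, pp. 675–683, 2009.

[9] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Further results on synergistic Lyapunov functions and hybrid feedback design through backstepping," arXiv:2009.03815.

[10] Y. Lu and W. Zhang, "A piecewise smooth control-Lyapunov function framework for switching stabilization," arXiv:1503.01968.

[11] Yu. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Anal.*, vol. 37, pp. 813–840, 1999.

[12] M. Heymann, "Comments on 'Pole assignment in multi-input controllable linear systems'," *IEEE Trans. Automat. Contr.*, vol. 13, pp. 748–749, 1968.

[13] N. Levitt and H. J. Sussmann, "On controllability by means of two vector fields," *SIAM J. Control*, vol. 13, pp. 1271–1281, 1975.

[14] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems Control Lett.*, vol. 42, pp. 161–168, 2001.

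[15] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, pp. 43–52, 1974.

[16] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, pp. 143–195, 1999.

[17] S. Smale, "On the topology of algorithms, I," *J. Complexity*, vol. 3, pp. 81–89, 1987.

[18] A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Transl.* (2), vol. 55, pp. 49–140, 1966.

[19] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton, NJ: Princeton Univ. Press, 1941.
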